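# Sufficient Fritz John Criteria and Duality without Convex Dynamics: A Characterization of Control Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonlinear control problems are considered with several bounded controls, end conditions, state constraints and a minimax objective. Each term of the objective and of the state constraints is a pseudoconvex function of one state variable. The network of such a problem records the signs of the couplings and the states that may enter the objective and constraints. We determine all networks on which the Fritz John conditions are sufficient for global optimality in every strictly feasible problem, whatever the time-dependent nonlinearities. They are exactly those in which all routes from a given control to a given observed state have the same sign, and two tokens moving through the network cannot overtake each other. This can be tested in polynomial time. On these networks, every strictly feasible problem that has a solution has an attained Fritz John type dual with no gap. Every other network carries a problem with a local minimizer that is not global.

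**Keywords:** Sufficient Optimality Criteria; Nonconvex Control Problem; State Constraints; Fritz John Type Dual; Signed Network

## 1. Introduction

In models of reservoirs, production lines and compartments, one usually knows which variables act on which, and in what direction. The shape of the nonlinearities is less certain, and there is seldom a reason for convexity. It is therefore natural to ask when the interconnection alone makes first order conditions sufficient for global optimality.

Multiplier rules for constrained control problems go back to Berkovitz [1]. Under convexity, Mangasarian [2] proved their sufficiency and Mond and Hanson [3] developed duality. Husain and Srivastav [4] obtained sufficiency and duality from the Fritz John conditions. They assume, among other things, quasiconvexity of a functional formed from the state equation and its multiplier.

Outside convexity, Vinter [5] gave an exact dual whose variables are functions on the whole state space. For semilinear elliptic problems, a stationary point is known to be optimal when its adjoint state is small [6]. Monotone systems [7] yield global optimality when they are also convex [8], and certain constraint-riding controls are optimal for them under further conditions [9]. Monotonicity alone does not exclude nonglobal local minima [10]. Schwarz [11] identified the linear systems whose transition matrices have nonnegative minors, and Margaliot and Sontag [12] applied his theory to nonlinear stability. For a single linear chain, sign counting belongs to the classical theory of Chebyshev systems [13].

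This paper answers the question for arbitrary networks, with any number of controls and state constraints, within the class of problems defined in Section 2. Sections 3 and 4 prove sufficiency and duality when the minors of the impulse response have fixed signs. Section 5 contains the main result, Theorem 5. It reduces this hypothesis to a test with one or two tokens and shows that the test is also necessary. To our knowledge, no such characterization was available.

Two classical ideas are used. Signs of minors govern global univalence [14] and linear programming duality [15,16], and minors can be expanded over nonintersecting paths [17,18]. The reduction to two tokens parallels the fact that the first two compound matrices decide Schwarz's property [11,12].

## 2. Control Problem and Related Preliminaries

Let $I=[a,b]$. Let $h:I\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be Borel measurable and differentiable in $(x,u)$. On bounded sets, $h,h_x,h_u$ are assumed bounded, and continuous in $(x,u)$ uniformly in $t$. A *process* is a pair $(x,u)$, with $u$ bounded and Borel and $x$ absolutely continuous, such that
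$$x(a)=\alpha,\qquad \dot x=h(t,x,u)\quad\text{a.e.}$$

Fix sets $P\subset Q\subset\{1,\dots,n\}$. States in $P$ may be observed at all times, and states in $Q$ at the final time. Put
$$\Theta=(P\times I)\cup(Q\times\{b\}),\qquad x(\theta)=x_j(t)\ \text{ for }\theta=(j,t).$$
The control problem is the following.

**(CP):** Minimize $J(x)=\max_{\theta\in\Theta_0}f(\theta,x(\theta))$ over all processes, subject to
$$x_i(b)=\beta_i,\quad i\in E,\tag{1}$$
$$|u_k(t)|\le1\quad\text{a.e.},\quad k=1,\dots,m,\tag{2}$$
$$g(\theta,x(\theta))\le0,\quad\theta\in\Theta_1.\tag{3}$$

Here $E\subset Q$, and $\Theta_0\ne\emptyset$ and $\Theta_1$ are compact subsets of $\Theta$. The functions $f,g$ and their derivatives $f',g'$ in the scalar second argument are continuous. Each $\varphi=f(\theta,\cdot)$ or $g(\theta,\cdot)$ is pseudoconvex:
$$\varphi(\xi')<\varphi(\xi)\ \Longrightarrow\ \varphi'(\xi)(\xi'-\xi)<0.$$
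It is then quasiconvex, so the implication also holds with both inequalities weak.

This form includes peak tracking errors and two-sided state bounds. An integral cost is included by adjoining it as a state and minimizing its final value. Hypotheses on $h$ then refer to the enlarged system.

Given two processes $(x,u)$ and $(x',u')$, let $A(t)$ and $B(t)$ be the averages of $h_x$ and $h_u$ over the segment joining $(x(t),u(t))$ to $(x'(t),u'(t))$. Let $\Phi$ be the transition matrix of $A$. The *kernel of the pair* is
$$K((j,t);k,s)=\begin{cases}[\Phi(t,s)B(s)]_{jk},&s\le t,\\0,&s>t.\end{cases}\tag{4}$$
With $(Kv)(\theta)=\sum_k\int_IK(\theta;k,s)v_k(s)\,ds$, variation of constants gives
$$x'-x=K(u'-u)\quad\text{on }\Theta.\tag{5}$$
The *kernel of a process* is obtained by pairing it with itself. It represents the derivative of the map from controls to states.

A feasible process is *strictly feasible* if $\|u\|_\infty<1$, the inequalities (3) are strict, and its kernel makes $v\mapsto((Kv)(i,b))_{i\in E}$ surjective.

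A *multiplier* for a process is a nonzero triple $(r,y,\zeta)$, where $r$ and $y$ are finite nonnegative measures on $\Theta_0$ and $\Theta_1$, and $\zeta\in\mathbb R^E$. With all derivatives evaluated along the process, put
$$\mu=f'r+g'y+\sum_{i\in E}\zeta_i\delta_{(i,b)}.$$
Regarding $\mu$ as a vector measure on $I$, define the adjoint state and switching function by
$$z(t)=\mu([t,b])+\int_t^bh_x^Tz\,ds,\qquad\sigma=h_u^Tz.\tag{6}$$
Equivalently, $\sigma_k(s)=\int_\Theta K(\theta;k,s)\,d\mu(\theta)$, where $K$ is the kernel of the process. For $\lambda\in\mathbb R$, consider the conditions
$$\sigma_ku_k+|\sigma_k|\le0\quad\text{a.e.},\quad k=1,\dots,m,\tag{7}$$
$$f(\theta,x(\theta))\ge\lambda\ \text{ on }\operatorname{supp}r,\qquad g(\theta,x(\theta))\ge0\ \text{ on }\operatorname{supp}y.\tag{8}$$
A *Fritz John point* is a feasible process with a multiplier satisfying (7) and (8) for $\lambda=J(x)$. These relations are then equalities.

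We need the standard necessary conditions in the following form.

**Proposition 1 (Necessary Optimality Conditions):** Let $(\bar x,\bar u)$ be feasible and $\lambda\ge J(\bar x)$. Either it has a multiplier satisfying (7) and (8), or it is a limit in the supremum norm of strictly feasible processes with $J<\lambda$. In particular, every local minimizer is a Fritz John point.

**Proof:** Let $x_u$ be the state produced by $u$. Near $\bar u$ in $L^\infty$, the maps
$$G(u)=\big(f(\cdot,x_u)-\lambda,\ g(\cdot,x_u)\big)\in C(\Theta_0)\times C(\Theta_1),\qquad e(u)=(x_{u,i}(b)-\beta_i)_{i\in E}$$
are continuously differentiable. If $e'(\bar u)$ is not onto, take $r=y=0$ and a nonzero $\zeta$ annihilating its range. Then $\sigma=0$ a.e.

Otherwise, the set
$$Z=\{(G(\bar u)+G'(\bar u)(u-\bar u)+c,\ e'(\bar u)(u-\bar u)):\ \|u\|_\infty<1,\ c>0\text{ pointwise}\}$$
is convex and open. If $0\notin Z$, a nonzero functional $(r,y,\zeta)$ is nonnegative on $Z$. Varying $c$ gives $r,y\ge0$. Letting $c\to0$ and $u\to\bar u$ gives (8). It follows that $\int\sigma^T(u-\bar u)\ge0$ whenever $\|u\|_\infty\le1$, which gives (7).

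If $0\in Z$, let $u^0$ and $c$ produce it. The inverse function theorem gives controls $u_\varepsilon=\bar u+\varepsilon(u^0-\bar u)+o(\varepsilon)$ with $e(u_\varepsilon)=0$. For small $\varepsilon>0$, we have $\|u_\varepsilon\|_\infty<1$, the map $e'(u_\varepsilon)$ is onto, and
$$G(u_\varepsilon)=(1-\varepsilon)G(\bar u)-\varepsilon c+o(\varepsilon)<0.\qquad\blacksquare$$

## 3. Sufficiency of Fritz John Type Optimality Criteria

**Definition 1:** The system is *sign-regular* if, for all $N$, all $\theta_1,\dots,\theta_N\in\Theta$ and all $(k_1,s_1),\dots,(k_N,s_N)$, the sign ($+$, $-$ or $0$) of
$$\det[K(\theta_q;k_p,s_p)]_{q,p=1}^N\tag{9}$$
is the same for all pairs of processes.

Different minors may have different signs, so every linear system is sign-regular. The first lemma is a known fact about oriented matroids [15,16]. Signs of vectors are taken componentwise.

**Lemma 1:** Let $M,\widetilde M$ be matrices of the same size whose corresponding minors have equal signs. For every $c$ there is $c'$ with $\operatorname{sgn}c'=\operatorname{sgn}c$ and $\operatorname{sgn}Mc'=\operatorname{sgn}\widetilde Mc$.

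**Proof:** The vector $(c,\widetilde Mc)$ lies in the null space of $[\widetilde M,-\mathrm{Id}]$. Every vector in a subspace is a sum, without cancellation in any coordinate, of vectors of minimal support in that subspace [16]. By Cramer's rule, each summand is a multiple of a vector of signed maximal minors of $[\widetilde M,-\mathrm{Id}]$. The same formula with $M$ gives a vector with the same signs in the null space of $[M,-\mathrm{Id}]$. Add these vectors. $\blacksquare$

The next lemma compares the adjoint of one linear system with the response of a different one. It takes the place of the gradient inequality in convex proofs.

**Lemma 2:** Let $K,\widetilde K$ be kernels of a sign-regular system. Let $v$ be bounded and Borel, and let $\mu_0$ be a finite signed measure on $\Theta$. Put
$$w=\widetilde Kv,\qquad\mu=\mu_0+\sum_{i\in Q}\gamma_i\delta_{(i,b)},\qquad\sigma_k(s)=\int K(\theta;k,s)\,d\mu(\theta).$$
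Assume that

1. $\sigma_kv_k\ge0$ a.e. for every $k$;
2. $\gamma_iw(i,b)\le0$ for $i\in Q$;
3. the measure $w\mu_0$ is nonpositive, and $w$ has no zero on $\operatorname{supp}\mu_0$.

Then $\mu_0=0$ and $\sigma_kv_k=0$ a.e. for every $k$.

**Proof:** We use the Richter–Tchakaloff theorem [19]. Given a finite nonnegative measure, finitely many integrable functions and a set of full measure, there is a nonnegative measure with finite support in that set which gives the same integrals.

Divide $I$ into cells of length at most $\eta$. For each cell and each $k$, apply the theorem to $|v_k|\,ds$ and the functions
$$1,\qquad \operatorname{sgn}v_k(s)\,\widetilde\Phi(a,s)\widetilde B(s)e_k,\qquad \operatorname{sgn}v_k(s)\,\sigma_k(s).$$
Choose the atoms inside the cell, where $v_k\neq0$ and $\sigma_kv_k\ge0$, and give each the sign of $v_k$. We obtain finitely many points $(k_p,s_p)$ and weights $c_p$. Writing $\sigma^p=\sigma_{k_p}(s_p)$, we have
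$$\sigma^pc_p\ge0,\qquad\sum_p\sigma^pc_p=\int_I\sigma^Tv\,ds.\tag{10}$$

Put $\hat w(\theta)=\sum_p\widetilde K(\theta;k_p,s_p)c_p$. Completed cells contribute equally to $w$ and $\hat w$. Hence $\hat w=w$ at time $b$, and $|\hat w-w|\le C\eta$ on $\Theta$, with $C$ independent of $\eta$. Since $w$ is continuous and $\operatorname{supp}\mu_0$ is compact, we can fix $\eta$ so that $\hat w$ and $w$ have the same sign on that support.

Next, $\mu_0=-(\operatorname{sgn}w)|\mu_0|$. Apply the theorem to $|\mu_0|$, the function $1$ and the finitely many functions $(\operatorname{sgn}w)K(\cdot\,;k_p,s_p)$. This replaces $\mu_0$ by atoms $\nu_q$ at points $\theta_q\in\operatorname{supp}\mu_0$, with
$$\nu_q\hat w(\theta_q)<0.\tag{11}$$
There is at least one such atom if $\mu_0\ne0$. Append the points $(i,b)$ with weights $\gamma_i$. For the whole list,
$$\nu_q\hat w(\theta_q)\le0,\qquad\sum_q\nu_qK(\theta_q;k_p,s_p)=\sigma^p.$$

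Apply Lemma 1 to $M=[K(\theta_q;k_p,s_p)]$, the corresponding $\widetilde M$, and $c$. Then
$$\sum_p\sigma^pc'_p=\sum_q\nu_q(Mc')_q.$$
The terms on the left are nonnegative and those on the right are nonpositive, so all vanish. There is therefore no atom satisfying (11), and $\mu_0=0$. Also every $\sigma^pc_p$ vanishes, so (10) gives the other conclusion. $\blacksquare$

**Lemma 3:** Assume that the system is sign-regular and that a strictly feasible process exists. Let a process $(x,u)$ satisfy (1) and have a multiplier satisfying (7) and (8). Then $r\ne0$, and $J(x')\ge\lambda$ for every feasible $(x',u')$.

**Proof:** First let $(x',u')$ be strictly feasible. Suppose that $r=0$ or $J(x')<\lambda$. Put $w=x'-x$ and $v=u'-u$. By (7),
$$\sigma_kv_k\ge|\sigma_k|(1-|u'_k|)\ge0\quad\text{a.e.}\tag{12}$$
By (8) and pseudoconvexity, $f'w<0$ on $\operatorname{supp}r$ and $g'w<0$ on $\operatorname{supp}y$. Also $w(i,b)=0$ for $i\in E$.

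By (5), Lemma 2 applies with $K$ the kernel of $(x,u)$, $\widetilde K$ the kernel of the pair, and $\mu_0=f'r+g'y$. It gives $\mu_0=0$. Hence $r=y=0$, since otherwise $\int w\,d\mu_0<0$. With (12), it also gives $\sigma=0$ a.e.

By surjectivity at $(x',u')$, we can choose $|E|$ points $(k_p,s_p)$, with $\sigma(s_p)=0$, at which the kernel of $(x',u')$ has a nonzero minor in the rows $(i,b)$, $i\in E$. The same minor of $K$ is nonzero. Thus $\zeta=0$, contradicting nontriviality. This proves that $r\ne0$, and proves the bound for strictly feasible processes.

Now suppose that a feasible $(x',u')$ has $J(x')<\lambda$. Apply Proposition 1 to it. The first alternative gives a multiplier with $r=0$, and the second gives a strictly feasible process with $J<\lambda$. Both have just been excluded. $\blacksquare$

**Theorem 1 (Sufficiency):** Let the system be sign-regular and let $(\bar x,\bar u)$ be feasible for (CP).

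**(a)** It is a Fritz John point if and only if no strictly feasible process has smaller cost.

**(b)** If a strictly feasible process exists, it is a Fritz John point if and only if it is globally optimal.

**(c)** If $\Theta_1\subset Q\times\{b\}$, a Fritz John point is globally optimal provided that $r\ne0$, or that every $\sigma_k$ is nonzero a.e. Strict feasibility is not required here.

**Proof:** Parts (a) and (b) follow from Proposition 1 and Lemma 3 with $\lambda=J(\bar x)$.

For (c), let $(x',u')$ be feasible, and put $w=x'-\bar x$ and $v=u'-\bar u$. Then (12) holds. Take $\mu_0=f'r$, and collect $g'y$ and $\zeta$ into the terminal weights $\gamma_i$. Quasiconvexity and (1) give $\gamma_iw(i,b)\le0$.

If $r\ne0$ and $J(x')<J(\bar x)$, then $f'w<0$ on $\operatorname{supp}r$, which contradicts Lemma 2. If $r=0$, Lemma 2 gives $\sigma_kv_k=0$ a.e. When every $\sigma_k$ is nonzero a.e., it follows that $(\bar x,\bar u)$ is the only feasible process. $\blacksquare$

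The last case corresponds to the use of semi-strict pseudoconvexity in [4].

## 4. Fritz John Type Duality

Following the idea of [4], we form the dual from the Fritz John conditions. We retain the state equation and impose the complementarity inequalities pointwise.

**(FrCD):** Maximize $\lambda$ over all $\lambda\in\mathbb R$, processes $(x,u)$ and multipliers $(r,y,\zeta)$, subject to (1), (6), (7) and (8).

A dual process may violate the control bounds (2) and the state constraints (3).

**Theorem 2 (Weak Duality):** If the system is sign-regular and (CP) has a strictly feasible process, then
$$\inf(\mathrm{CP})\ge\sup(\mathrm{FrCD}).$$

**Proof:** Apply Lemma 3 to each dual feasible point. $\blacksquare$

**Theorem 3 (Strong Duality):** Every optimal solution $(\bar x,\bar u)$ of (CP) has a multiplier making it feasible for (FrCD) with $\lambda=J(\bar x)$. Under the hypotheses of Theorem 2, this point is optimal for (FrCD).

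**Proof:** Proposition 1 supplies the multiplier, and Theorem 2 gives its optimality. $\blacksquare$

**Theorem 4 (Strict Converse Duality):** Assume the hypotheses of Theorem 2, and let $\Theta_0\cup\Theta_1\subset Q\times\{b\}$. Let $(\bar x,\bar u)$ solve (CP), and let $(x,u)$ be the process in a solution of (FrCD), with switching function $\sigma$. Then $u_k=\bar u_k$ a.e. on $\{\sigma_k\ne0\}$. In particular, the processes coincide if every $\sigma_k$ is nonzero a.e.

**Proof:** By Theorem 3, $\lambda=J(\bar x)$. Put $w=\bar x-x$ and $v=\bar u-u$. The measure $\mu$ consists of terminal atoms $\gamma_i$. By (1), (8) and quasiconvexity, $\gamma_iw(i,b)\le0$. By (7), $\sigma_kv_k\ge0$. Apply Lemma 2 with $\mu_0=0$. $\blacksquare$

## 5. Characterization of the Networks

A *network* consists of nodes $1,\dots,n$, controls $u_1,\dots,u_m$, the sets $P\subset Q$, and signed arcs $j\to i$ (with $j\ne i$) and $u_k\to i$. A system is *on the network* if $\partial h_i/\partial x_j$ (for $j\neq i$) and $\partial h_i/\partial u_k$ everywhere have the strict sign of the corresponding arc, and vanish when there is no arc. No sign condition is placed on $\partial h_i/\partial x_i$ or on higher derivatives.

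A *play* is a finite sequence of the following steps, beginning and ending with all nodes vacant:

- **Entry:** a control puts a new token on a vacant node, along one of its arcs.
- **Move:** a token follows an arc to a vacant node.
- **Exit:** a token is removed from a node of $Q$. After an exit at a node outside $P$, only exits may follow.

The *record* of a play lists its entries (by control) and its exits (by node) in their order of occurrence. Its *assignment* is the permutation matching each entry with the exit of the same token. Its *sign* is the sign of the assignment times the product of the signs of all arcs traversed.

**Definition 2:** A network is *coherent* if it satisfies the following conditions.

**(C1)** All directed walks from a given control to a given node of $Q$ have the same sign.

**(C2)** There is no overtaking: two-token plays with the same record have the same assignment.

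Both conditions can be checked in polynomial time. Condition (C1) is a reachability question for pairs (node, sign). For (C2), there are $O(m^2n^2)$ records. For each record and assignment, the existence of a play is a reachability question on $O(n^2)$ configurations.

**Theorem 5 (Characterization):** For any network, the following are equivalent.

1. The network is coherent.
2. Every system on the network is sign-regular.
3. Weak duality holds for every strictly feasible problem (CP) on the network.
4. In every such problem, every Fritz John point is globally optimal.
5. In every such problem, every local minimizer with respect to the uniform norm of the state is globally optimal.

If the network is not coherent, statement 5 fails for a problem with $E=\Theta_1=\emptyset$ and at most two affine objective terms. Its dynamics can be taken smooth in $x$, affine in $u$ and piecewise constant in $t$.

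The proof needs two lemmas.

**Lemma 4 (Two Tokens Suffice):** Under (C2), plays with the same record have the same assignment, whatever the number of tokens.

**Proof:** Let a control reach two distinct nodes $j,j'\in Q$. Suppose that it has a path to each which avoids the other. Two tokens from this control can then be placed on $j,j'$ in either order, contrary to (C2). Hence the nodes of $Q$ reached by a control can be listed as $c_1,\dots,c_l$ so that every path from the control to $c_i$ contains all the earlier nodes. Call this list the *chain* of the control. It has two consequences:

- If one control reaches two nodes of $Q$, then one of these nodes reaches the other.
- If $i<i'\le i''$, there is a path from $c_{i'}$ to $c_{i''}$ avoiding $c_i$. Take the final part of a simple path from the control to $c_{i''}$.

Suppose that two plays have the same record and different assignments. Label tokens by their entries. Call the exits from the first one outside $P$ onward the *final block*; it may be empty. Deleting tokens from a play leaves a play.

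*Case 1: the assignments differ before the final block.* Let the first differing exit be at $j\in P$. It removes token $p$ in the first play and token $q$ in the second. Both tokens are present just before this exit in both plays. Later, $q$ exits at some $j'$ in the first play, and $p$ exits at some $j''$ in the second.

Let $c$ be the last node of the chain of the control of $p$. Both $j$ and $j''$ reach $c$. The control of $q$ reaches $j$ and $j'$, so one of these nodes reaches the other. If $j'$ reaches $j$, it reaches $c$. If $j$ reaches $j'$, then $j'$ lies in the chain ending at $c$, and again reaches $c$.

Delete all other tokens. After the exit at $j$, move the remaining token to $c$ in each play and remove it there. The resulting plays contradict (C2).

*Case 2: the assignments differ only in the final block.* At its beginning, the same tokens occupy the same set of nodes in both plays. Let $F$ be the nonempty set of nodes whose occupants differ. Choose $j\in F$ minimal for reachability, so that every node of $F$ reaching $j$ is also reached from $j$. Choose a chain containing $j$, and replace $j$ by the first member of $F$ in that chain. Minimality is preserved.

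Let $p$ occupy $j$ in the first play, and $q$ in the second. Let $j'$ be the position of $q$ in the first play, and $j''$ the position of $p$ in the second. Both lie in $F\setminus\{j\}$, and each shares a control with $j$. By minimality, $j$ reaches both. They therefore belong to the chosen chain and come after $j$.

Delete all other tokens. In the play that uses the earlier of $j',j''$, move the token there to the later one, avoiding $j$. Now the same two nodes are occupied in both plays, with the tokens exchanged. Removing the tokens in the same order of nodes contradicts (C2). $\blacksquare$

The next lemma is the Karlin–McGregor–Lindström expansion [17,18], with entries and exits at different times. In (9), regard $(k_p,s_p)$ as an entry and $\theta_q=(j_q,t_q)$ as an exit. List these events by time, putting entries before exits at equal times, and number the rows and columns accordingly.

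**Lemma 5:** Let $A,B$ be bounded Borel coefficients with the signs of the network, and define $K$ by (4). The determinant (9) is an absolutely convergent series with one term for each play that has the listed record and makes no move between simultaneous events. Each term is nonzero and has the sign of its play.

**Proof:** Start with $\omega=1$ in the exterior algebra of $\mathbb R^n$. At an entry $(k,s)$, replace $\omega$ by $B(s)e_k\wedge\omega$. At an exit from $j$, replace it by the contraction $\iota_j\omega$. Between consecutive events, apply the exterior power of the transition matrix.

Expand the result by the rule
$$\iota_j(\xi\wedge\omega)=\xi_j\omega-\xi\wedge\iota_j\omega.$$
Each matching of exits with earlier entries contributes the product of its kernel values, multiplied by its permutation sign and by a sign $\epsilon$ depending only on the record. Since the other kernel values vanish, the result is $\epsilon$ times (9).

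We compute the same result in the coordinate basis. Between events, the generator acts on $e_{j_1}\wedge\dots\wedge e_{j_d}$ in two ways. Its diagonal part multiplies by $\sum_l A_{j_lj_l}$. Each off-diagonal term replaces one factor $e_j$, in its place, by $A_{ij}e_i$, and gives zero if $i$ is occupied.

Expand the evolution by iterated variation of constants about the diagonal part. The series converges absolutely because $A$ is bounded. Its surviving terms are exactly the stated plays. Each term is an integral, over ordered move times, of positive exponentials times the coefficients of the arcs traversed. Moves preserve the places of the tokens in the wedge product, so the contractions contribute $\epsilon$ times the sign of the assignment. $\blacksquare$

**Proof of Theorem 5:** Assume statement 1. By Lemma 4 and (C1), all plays with a given record have the same sign. The coefficients of every pair of processes have the signs of the network. The plays occurring in Lemma 5 do not depend on these coefficients, so statement 2 follows.

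Statement 2 implies 3 by Theorem 2. Statement 3 implies 4 because a Fritz John point is dual feasible with $\lambda=J$. Statement 4 implies 5 by Proposition 1. It remains to construct a counterexample to 5 on a network that is not coherent.

*Step 1: two plays with the same record and opposite signs.* If (C1) fails, there are such plays with one token. Otherwise, let $\kappa(k,j)$ be the common sign of the walks from $u_k$ to $j$. Take two plays violating (C2), with controls $k,k'$ and exit nodes $j,j'$. Their signs are opposite provided that
$$\kappa(k,j)\kappa(k',j')=\kappa(k,j')\kappa(k',j).\tag{13}$$
This holds if $j=j'$ or if one of these nodes reaches the other. If neither reaches the other, use two tokens from $u_k$ and place them on $j,j'$ in either order. Then $k'=k$, and (13) again holds.

*Step 2: two linear systems.* Assign increasing times in $(a,b)$ to the events of the record, except that the final block occurs at $b$. Let $B$ be the constant matrix of signs of the control arcs.

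On an interval of any prescribed positive length, the following matrices are limits of transition matrices of constant coefficients with the signs of the network:

- coordinate projections, obtained from large negative diagonal entries;
- $\mathrm{Id}+\kappa e_ie_j^T$, where $j\to i$ is an arc of sign $\kappa$.

In both cases the unused arcs are given arbitrarily small weights.

Given one of the two plays, use these matrices in the exterior computation of Lemma 5. After each entry, project onto the nodes occupied in the play. For each move $j\to i$, apply $(\mathrm{Id}-e_je_j^T)(\mathrm{Id}+\kappa e_ie_j^T)$. The result is $\epsilon$ times the sign of the play.

By continuity, there are piecewise constant $A,\widetilde A$ with the signs of the network such that
$$M=[K(\theta_q;k_p,s_p)],\qquad\widetilde M=[\widetilde K(\theta_q;k_p,s_p)]$$
have determinants of opposite sign. These matrices have order one or two. Since $\det(\widetilde MM^T)<0$, there are $\rho>0$ and a real vector $\nu\ne0$ with
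$$\widetilde Mc=-\rho\nu,\qquad c=M^T\nu.\tag{14}$$

*Step 3: the nonlinear problem.* Put $\alpha=0$, $E=\Theta_1=\emptyset$, and
$$J(x)=\max_{q:\,\nu_q\ne0}(\operatorname{sgn}\nu_q)\,x(\theta_q),\qquad\sigma_k(s)=\sum_q\nu_qK(\theta_q;k,s),\qquad\bar u_k=-\operatorname{sgn}\sigma_k.$$
Since $\sigma$ is piecewise an exponential polynomial, $\bar u$ is piecewise constant.

Choose a bounded smooth $\chi$ with $0\le\chi'\le1$ and $\chi(\xi)=\xi$ for $|\xi|\le1$. For $\delta>0$, define
$$h_i(t,x,u)=\sum_j\Big[\widetilde A_{ij}(t)x_j+\big(A_{ij}(t)-\widetilde A_{ij}(t)\big)\delta\chi(x_j/\delta)\Big]+\big[B(u-\bar u(t))\big]_i.$$
Each entry of $h_x$ is a convex combination of $A_{ij}$ and $\widetilde A_{ij}$, so the system is on the network. It is globally Lipschitz, and $u=0$ gives a strictly feasible process.

The process $(0,\bar u)$ has cost zero. Any feasible process with $\max_j\|x_j\|_\infty\le\delta$ satisfies $\dot x=Ax+B(u-\bar u)$, so
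$$\sum_q\nu_qx(\theta_q)=\int_I\sigma^T(u-\bar u)\,ds\ge0.$$
Hence $J(x)\ge0$, and $(0,\bar u)$ is a local minimizer for every $\delta>0$.

On the other hand, $\sigma_{k_p}$ is continuous near $s_p$, where it takes the value $c_p$. For small $\eta>0$, the variation
$$v=\eta\sum_pc_p\mathbf 1_{[s_p,s_p+\eta]}\,e_{k_p}$$
therefore satisfies $\|\bar u+v\|_\infty\le1$. By (14),
$$(\widetilde Kv)(\theta_q)=\eta^2(-\rho\nu_q+o(1)).$$
Fix $\eta$ so that $J(\widetilde Kv)<0$. By Gronwall's inequality, the nonlinear response to $\bar u+v$ differs from $\widetilde Kv$ by $O(\delta)$. Its cost is negative for small $\delta$, so the local minimizer is not global. $\blacksquare$

On a coherent network, the surjectivity required in strict feasibility is automatic if every node of $E$ is reached by a control. Indeed, fill $E$ along shortest paths from the controls, farthest node first. The corresponding minor is nonzero for all increasing entry times in $(a,b)$, by Lemmas 4 and 5.

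When every final state may be prescribed, as in [4], the coherent networks can be listed.

**Corollary 1:** Let $Q$ contain all nodes, and let every node be reached by a control. The network is coherent if and only if each control has at most one arc, opposite arcs have equal signs, and each component of the underlying undirected graph of nodes is one of the following:

- a path, with controls and nodes of $P$ only at its ends;
- two or more paths joined at a common end which has no outgoing arc and is not in $P$, with controls only at the ends of these paths and nodes of $P$ only at their free ends.

**Proof:** The listed graphs are trees with equal signs on opposite arcs, so (C1) holds. On a path, tokens cannot pass each other. Their entries determine their order, and their order determines their exits. Tokens on different branches cannot both exit at the common end, so their exits are also determined. Thus (C2) holds.

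Conversely, take the chain $c_1,\dots,c_l$ of a control. A simple path to $c_i$ consists exactly of $c_1,\dots,c_i$. Hence the control has only the arc to $c_1$, and no forward arc skips a node. A backward arc skipping a node would create a cycle on which two tokens can be exchanged. Opposite arcs have equal signs by (C1).

Let $1<i<l$. Then $c_i\notin P$, for otherwise either of two tokens could exit at $c_i$ while the other subsequently exits at $c_{i+1}$. No arc enters $c_i$ from another control or from a node outside the chain, since its token could be placed ahead of or behind a token of the chain. Thus an interior node of a chain has exactly two neighbours, has no control, and is not in $P$.

A node with an outgoing arc and at least two neighbours is interior to some chain. If a component has a node with no outgoing arc, each branch at that node is therefore a path ending at a controlled leaf. With two or more branches, that node is not in $P$, since tokens from two branches could exit there in either order. If the component has no such node, all degrees are at most two and its controlled nodes are leaves, so it is a path. $\blacksquare$

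**Example 1:** Consider
$$\dot x_i=h_i(t,x_{i-1},x_i,x_{i+1}),\quad i=1,\dots,n,\qquad x_0=u_1,\quad x_{n+1}=u_2,$$
where the derivative of $h_i$ in each neighbouring variable is positive or identically zero. Allow end conditions on all states, and peak objectives and path bounds on $x_1$ and $x_n$. The network is coherent. In every strictly feasible problem of this kind, all Fritz John points are globally optimal. This holds in every dimension, on every horizon, and for any dependence of $h_i$ on $x_i$ allowed in Section 2.

**Example 2:** The cascade $u_1\to1\to2\to3$, with positive arcs and $Q=\{1,2,3\}$, is coherent for $P=\{1,3\}$ but not for $P=\{2\}$. The confluence $u_1\to1\to3\leftarrow2\leftarrow u_2$ is coherent for $P=\{1,2\}$ but not for $P=\{3\}$. All these systems are monotone, so the location of the observed states decides the matter.

**Example 3:** If $P=\emptyset$ and $Q$ is a single node, there are no two-token plays. Coherence then reduces to (C1), the sign consistency familiar from monotone systems [7].

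## 6. Mathematical Programming Problems

The static counterpart of (CP), for a continuously differentiable map $F$, is
$$\text{minimize }\max_jf_j(F_j(u))\quad\text{subject to}\quad g_j(F_j(u))\le0,\quad F_i(u)=\beta_i\ (i\in E),\quad|u_k|\le1,$$
with $f_j,g_j$ pseudoconvex. The kernels become Jacobians of $F$ averaged over segments, and Lemma 2 reduces to its last step. Theorems 1–4 thus hold with the same proofs when the minors of these averages have fixed signs. For linear programs, the role of sign patterns is studied in [15,20].

The reduction to two tokens has no static counterpart. For positive $p_i,q_i$, all minors of order one and two of
$$\begin{pmatrix}p_1&-q_1&0\\0&p_2&-q_2\\-q_3&0&p_3\end{pmatrix}$$
have fixed signs, while the determinant $p_1p_2p_3-q_1q_2q_3$ takes both signs. In a control problem, one control can act at two different times. This is what forces the chain structure in Lemma 4.

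## 7. Conclusion

For strictly feasible problems of the form (CP), sign consistency and absence of overtaking characterize the networks on which the Fritz John conditions are always sufficient. The same conditions characterize weak duality for the Fritz John type dual and the absence of nonglobal local minima. No convexity of the dynamics is used, and no assumption is made on the number of switchings or contacts with the state constraints.

The characterization concerns all time-dependent systems and all admissible objectives on a network. A particular problem on an incoherent network may still have sufficient first order conditions, as strictly feasible problems with linear dynamics do. Mixed state-control constraints, and the converse for autonomous systems alone, are not treated here.
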